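# The Cost of Equidistribution in Quasi Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple proposal quasi-MCMC is driven by numbers designed to fill the unit cube evenly, and uses importance weights to avoid the discontinuity of an accept/reject step. We ask how evenly these numbers should be spread when the chain is run for a long time, and show that evenness has a price. Consider $N$ independent proposals in dimension $d$ and $L$ iterations. If the input blocks are evenly spread down to the scale $L^{-\beta}$, the best possible squared error, averaged over small polynomial perturbations of an analytic target, is $L^{-2+\beta Nd+o(1)}$. This holds over the whole range $0\le\beta\le1/(Nd+1)$, with or without importance weights. In particular, equidistributed shift register generators cannot do better than $L^{-1-1/(Nd+1)}$, up to subpolynomial factors. The rate $L^{-2+o(1)}$ is attained by one completely uniformly distributed driver for all analytic targets, but it requires inputs whose discrepancy is far worse than that of random numbers.

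## 1 Introduction

The mean squared error of a Markov chain Monte Carlo (MCMC) average is typically inversely proportional to the number of samples. Quasi-Monte Carlo (QMC) integration can nearly square this rate, and the Koksma–Hlawka inequality attributes the gain to the even spread of the points. It is therefore customary to seek a similar gain in MCMC by making the driving numbers as evenly spread as possible.

The use of completely uniformly distributed (CUD) inputs began with Chentsov [Che67]. Consistency was established for finite Metropolis chains in [OT05] and on continuous spaces in [CDO11]. Linear feedback shift register (LFSR) generators optimised for equidistribution were then supplied by [CMNO12] and [Har21].

Less is known about rates. Chen [Che11] obtains nearly the QMC rate under strong contraction and further regularity conditions. In [DRZ16] and [DR14] the driver depends on the chain. It achieves nearly the Monte Carlo rate, or nearly the QMC rate under an "anywhere-to-anywhere" condition, and [DR14] asks for drivers that serve a whole class of chains. Recently, [DDPZ26] proved improved rates for arrays of Metropolis–Hastings chains over a fixed horizon, noting that rates for the usual CUD constructions remain unavailable.

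Schwedes and Calderhead [SC18] combine LFSR inputs with the multiple proposal sampler of [Tje04, Cal14]. When all proposals are weighted, they observe squared errors close to the inverse square of the sample size as the number of proposals grows. Their explanation is that weighting removes the discontinuity, so that the homogeneity of the inputs takes effect. They also ask whether other CUD constructions could do better.

This explanation suggests a question: *once all proposals are weighted, is a more evenly spread driver a better one?* We answer it for independent proposals, a fixed number $N$ of proposals and a growing number $L$ of iterations. The answer is negative, and the loss can be determined exactly. Table 1 lists the results.

| Driver | Squared error | Result |
|---|---|---|
| Equidistributed LFSR | at least $L^{-1-1/D}$ | Corollary 3.2 |
| Star discrepancy $O(L^{-\alpha})$ | at least $L^{-2+\alpha(1-1/D)}$ | Corollary 3.3 |
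| Best driver of resolution $\beta$ | $L^{-2+\beta Nd}$ | Corollary 4.2 |
| Best driver overall | $L^{-2}$ | Corollary 4.2 |

*Table 1: Rates for admissible drivers, averaged over targets and up to factors $L^{o(1)}$. Here $D=Nd+1$. Every row applies to both the weighted and the unweighted estimator.*

The closest lower bounds that we know concern static point sets. Alexander's bound for half-spaces [Ale90] and Beck's Fourier method [BC87] give the exponent in the first row for every point set, but they use test sets in all orientations. Restricting the orientations changes the problem [BM22], and the last row shows that no such universal bound holds here. For rejection sampling, [ZD14] gives a lower bound using a concave density adapted to each point set. In our setting the family of targets is fixed and finite-dimensional, and each decision depends on earlier ones. As far as we know, neither the lower bounds nor the matching construction in Table 1 have appeared before.

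Section 2 describes the sampler and the drivers. Section 3 states the lower bound and explains its origin, and Section 4 shows that it is sharp. Section 5 discusses the scope of the results. The longer proofs are in the appendices.

## 2 Some Concepts from Multiple Proposal Quasi-MCMC

### 2.1 Algorithm description

Fix $N,d\ge1$ and put $D=Nd+1$. Proposals are independent of the current state and are generated by inversion. In the coordinates of the underlying uniform variables, the proposal is uniform on $\Omega=(0,1)^d$, and the target $\pi$ has density proportional to the importance weight $w>0$.

Iteration $\ell$ reads a *block* $z_\ell=(y_{\ell,1},\dots,y_{\ell,N},v_\ell)\in(0,1)^D$ and forms the *cloud* $c_\ell=(y_{\ell,1},\dots,y_{\ell,N},x_{\ell-1})$. For a cloud $c=(y_1,\dots,y_{N+1})$, define
$$
\gamma_j(c)=\frac{\sum_{i\le j}w(y_i)}{\sum_i w(y_i)},\qquad Mf(c)=\frac{\sum_i w(y_i)f(y_i)}{\sum_i w(y_i)}.
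$$
The new state $x_\ell$ is the $j$th entry of $c_\ell$, where $\gamma_{j-1}(c_\ell)<v_\ell\le\gamma_j(c_\ell)$. The *unweighted* and *weighted* estimators of $\pi(f)$ are
$$
\frac1L\sum_{\ell=1}^Lf(x_\ell)\qquad\text{and}\qquad\frac1L\sum_{\ell=1}^LMf(c_\ell).
$$
These are MP-QMCMC with one sample per iteration and IS-MP-QMCMC from [SC18], with the convention that the current state is listed last.

For independent uniform inputs, the chain preserves $\pi$ [Tje04, Cal14], and $Mf(c_\ell)=\mathbb E[f(x_\ell)\mid c_\ell]$. The same holds for any proposal measure $q$, with target proportional to $wq$.

A driver can be tuned to a single target, so we measure errors over a small family. Let $\mathcal P_K\cong\mathbb R^k$ be the polynomials on $\mathbb R^d$ of degree at most $K$. Let $\Theta\subset\mathcal P_K$ be a closed cube centred at $0$, small enough that $|\theta|\le1/2$ on $\Omega$ for all $\theta\in\Theta$. The weight
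$$
w_\theta=w\cdot(1+\theta)
$$
defines $\pi_\theta$ and $M_\theta$. We write $\operatorname{err}_L(\theta)$ for the error of either estimator of $\pi_\theta(f)$. The starting point does not depend on $\theta$.

### 2.2 Regularity conditions

A *driver* provides a list $z_1,\dots,z_L$ for every $L$ in an infinite set, and all limits are taken along this set. As with short-period generators, the list may change with $L$.

**Definition 2.1.** A driver is *admissible* for a bounded weight $w$ if the following two conditions hold.

1. **CUD.** For every $s$, the empirical distribution of the windows $(z_\ell,\dots,z_{\ell+s-1})$ converges weakly to the uniform distribution.
2. **Coupling.** There is a box $\mathcal C$ of positive volume on which $v\le w(y_1)/(3(N+1)\sup w)$, with the following property. Cut $\{1,\dots,L\}$ after every $\ell$ with $z_\ell\in\mathcal C$, and call the resulting intervals $E$ *excursions*. Then
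$$
\sum_E|E|^r=O(L)\quad\text{for every fixed }r.\tag{1}
$$

A block in $\mathcal C$ selects its first proposal whatever the current state and whatever $\theta\in\Theta$. Thus $\mathcal C$ is a coupling region in the sense of [CDO11, SC18], and (1) says that the waiting times for it have bounded empirical moments.

**Definition 2.2.** Let $0\le\beta\le1/D$. A driver has *resolution* $\beta$ if, after deleting $o(L)$ blocks, every axis-parallel cube of side $L^{-\beta}$ contains at most $L^{1-\beta D+o(1)}$ blocks.

In words, no cube at this scale receives much more than its share. Resolution $\beta$ implies every smaller resolution, and all drivers have resolution $0$.

### 2.3 Shift register constructions

An LFSR of degree $m$ moves through the nonzero states of $\mathbb F_2^m$ by a linear map. Its outputs lie in $(0,1)$, and their finitely many binary digits are linear functionals of the state. It is *$(s,b)$-equidistributed* if the leading $b$ digits of $s$ consecutive outputs are linearly independent functionals. The fully equidistributed generators of [CMNO12], used in [SC18], have this property whenever $sb\le m$.

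**Lemma 2.3.** Consider LFSRs of degrees $m\to\infty$ that are $(s,b)$-equidistributed whenever $sb\le m-o(m)$. Such generators exist for all large $m$. Concatenate a bounded number of runs of consecutive outputs, each at most one period long, and a bounded number of other values. Suppose the total length is of order $2^m$. The resulting driver has resolution $1/D$ and is admissible for every bounded, continuous, positive $w$.

*Proof.* See Appendix D. ∎

This includes the scheme of [SC18], which makes several shifted passes through one period.

## 3 Limits on the Rate of Convergence

### 3.1 The lower bound

**Theorem 3.1.** Let $w:\Omega\to(0,\infty)$ be bounded and locally Lipschitz, and let $f$ be bounded, continuous and non-constant. There are $K$ and $\Theta\subset\mathcal P_K$ with the following property. For every admissible driver of resolution $\beta$, either estimator, every open ball $B\subset\Theta$ and every $\varepsilon>0$,
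$$
\int_B\operatorname{err}_L(\theta)^2\,d\theta\ \ge\ L^{-2+\beta Nd-\varepsilon}\quad\text{for all large }L.\tag{2}
$$
Moreover, for all $\theta$ in a dense $G_\delta$ subset of $\Theta$,
$$
\limsup_{L\to\infty}\frac{\log\operatorname{err}_L(\theta)^2}{\log L}\ \ge\ -2+\beta Nd.\tag{3}
$$

*Proof.* See Appendix B, which uses the test function constructed in Appendix A. ∎

The weight need not be bounded away from zero. The theorem therefore covers, for example, a Gaussian proposal and a positive smooth target on $\mathbb R^d$ with a bounded density ratio.

### 3.2 Consequences

In the next two statements, $w$, $f$ and $B$ are as in Theorem 3.1.

**Corollary 3.2.** For the drivers of Lemma 2.3, both estimators satisfy
$$
\int_B\operatorname{err}_L(\theta)^2\,d\theta\ge L^{-1-1/(Nd+1)-o(1)}.
$$

*Proof.* Take $\beta=1/D$. ∎

Already for $d=3$ and $N=4$, the long-run exponent is at most $14/13$. The bound on the exponent tends to $1$ as the number of proposals grows.

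**Corollary 3.3.** If the blocks of an admissible driver have star discrepancy $O(L^{-\alpha})$, where $0<\alpha\le1$, then
$$
\int_B\operatorname{err}_L(\theta)^2\,d\theta\ge L^{-2+\alpha(1-1/D)-o(1)}.
$$
Consequently, if this integral is at most $L^{-2+o(1)}$ for an admissible driver, its star discrepancy is at least $L^{-o(1)}$.

*Proof.* A cube of side $L^{-\alpha/D}$ contains $O(L^{1-\alpha})$ blocks, so the driver has resolution $\alpha/D$. For the last claim, apply this along any subsequence on which the discrepancy decays polynomially. ∎

### 3.3 Intuition: what the weights leave behind

As $\theta$ varies, the weighted estimator changes smoothly through the weights, and it jumps whenever a different point is carried into the next iteration. Differentiate at $\theta=0$ in the direction of a polynomial $p$. For a stationary cloud $c$ and the point $X$ selected from it, the law of total covariance gives
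$$
\partial_p\pi_\theta(f)=\operatorname{Cov}_\pi(f,p)=\mathbb E\big[\operatorname{Cov}(f(X),p(X)\mid c)\big]+\operatorname{Cov}(Mf,Mp).\tag{4}
$$
The weights supply only the first term on the right, so the jumps must supply the second. For $p=f$ the second term is positive for every $N$. When $w$ is bounded above and below, it is $O(1/N)$.

The jumps lie on hyperplanes in $\Theta$. Many regularly spaced jumps with nearly the same normal can form a fine staircase, which approximates a smooth function well. Jumps with different normals cannot cooperate in this way. A typical normal determines its input block up to finitely many choices, so evenly spread inputs produce many different staircases. The proof shows that their squared errors add up.

## 4 Drivers Attaining the Limit

**Theorem 4.1.** For every $\beta\in[0,1/D]$ there is a deterministic driver of resolution $\beta$, depending only on $N$, $d$ and $\beta$, with the following property. Let $w>0$ and $f$ be real-analytic on a neighbourhood of $[0,1]^d$. Then the driver is admissible for $w$, and for both estimators, every starting point and every family $\Theta$ as in Section 2.1,
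$$
\sup_{\theta\in\Theta}\operatorname{err}_L(\theta)^2\le L^{-2+\beta Nd+o(1)}.
$$

*Proof.* See Appendix C. ∎

The construction divides the run into about $L^{\beta Nd}$ groups. Each group draws its proposals from a small, accurate cubature rule and spends its remaining freedom on balancing the selection variables. Its contribution to the accumulated error is $L^{o(1)}$, and the contributions add like independent variables.

**Corollary 4.2.** Let $w$ and $f$ be as in Theorem 4.1, with $f$ non-constant, and take $\Theta$ from Theorem 3.1. For either estimator and every $\beta\in[0,1/D]$,
$$
\min\ \liminf_{L\to\infty}\frac{\log\int_\Theta\operatorname{err}_L(\theta)^2\,d\theta}{\log L}=-2+\beta Nd,
$$
where the minimum is over admissible drivers of resolution $\beta$.

*Proof.* Combine Theorems 3.1 and 4.1. ∎

## 5 Discussion and Conclusions

### 5.1 Contributions

We have determined the best long-run rate of multiple proposal quasi-MCMC as a function of the resolution of its driver. Importance weighting does not change this rate. The acceptance threshold alone does not rule out the QMC rate, since the unweighted estimator attains it at $\beta=0$. The loss arises when the selection step is combined with finely spread proposals.

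These results do not contradict the experiments of [SC18], where the sample size is increased through $N$. They show that the rate seen there cannot persist when the same kind of driver is run longer at fixed $N$. Our constants depend on $N$ and $d$, and the asymptotic regime may begin very late when $Nd$ is large. The drivers of Theorem 4.1 establish sharpness and are not offered as practical generators.

### 5.2 Further research directions

We do not know whether suitable LFSRs attain the exponent in Corollary 3.2, or whether (3) holds for almost every $\theta$. State-dependent and adaptive proposals are not covered, because our proof uses the fact that an excursion can visit only a few states. On the practical side, the results suggest designing generators with different resolutions for the proposal and selection variables.

## References

[ABN18] C. Aistleitner, D. Bilyk, A. Nikolov. Tusnády's problem, the transference principle, and non-uniform QMC sampling. *MCQMC 2016*, Springer, 2018.

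[Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 1990.

[BC87] J. Beck, W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.

[BCT97] L. Brandolini, L. Colzani, G. Travaglini. Average decay of Fourier transforms and integer points in polyhedra. *Ark. Mat.* 35, 1997.

[BDGL19] N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *Theory Comput.* 15, 2019.

[BJ25] N. Bansal, H. Jiang. Quasi-Monte Carlo beyond Hardy–Krause. *SODA*, 2025.

[BM22] D. Bilyk, M. Mastrianni. Lower bounds for the directional discrepancy with respect to an interval of rotations. arXiv:2209.12098.

[Cal14] B. Calderhead. A general construction for parallelizing Metropolis–Hastings algorithms. *PNAS* 111, 2014.

[CDO11] S. Chen, J. Dick, A. B. Owen. Consistency of Markov chain quasi-Monte Carlo on continuous state spaces. *Ann. Statist.* 39, 2011.

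[Che11] S. Chen. *Consistency and convergence rate of Markov chain quasi Monte Carlo with examples*. PhD thesis, Stanford, 2011.

[Che67] N. N. Chentsov. Pseudorandom numbers for modelling Markov chains. *USSR Comput. Math. Math. Phys.* 7, 1967.

[CMNO12] S. Chen, M. Matsumoto, T. Nishimura, A. B. Owen. New inputs and methods for Markov chain quasi-Monte Carlo. *MCQMC 2010*, Springer, 2012.

[DDPZ26] J. Du, J. Dick, Z. Pan, H. Zhu. Fixed-horizon error rates for Array-RQMC Metropolis–Hastings. arXiv:2610.36431.

[DR14] J. Dick, D. Rudolf. Discrepancy estimates for variance bounding Markov chain quasi-Monte Carlo. *Electron. J. Probab.* 19, 2014.

[DRZ16] J. Dick, D. Rudolf, H. Zhu. Discrepancy bounds for uniformly ergodic Markov chain quasi-Monte Carlo. *Ann. Appl. Probab.* 26, 2016.

[Har21] S. Harase. A table of short-period Tausworthe generators for Markov chain quasi-Monte Carlo. *J. Comput. Appl. Math.* 384, 2021.

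[Key76] E. Key. An analysis of the structure and complexity of nonlinear binary sequence generators. *IEEE Trans. Inform. Theory* 22, 1976.

[MN22] G. Migliorati, F. Nobile. Stable high-order randomized cubature formulae in arbitrary dimension. *J. Approx. Theory* 275, 2022.

[MNT20] J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.

[OT05] A. B. Owen, S. D. Tribble. A quasi-Monte Carlo Metropolis algorithm. *PNAS* 102, 2005.

[SC18] T. Schwedes, B. Calderhead. Quasi Markov chain Monte Carlo methods. arXiv:1807.00070.

[SSS91] A. Seeger, C. Sogge, E. Stein. Regularity properties of Fourier integral operators. *Ann. of Math.* 134, 1991.

[Tje04] H. Tjelmeland. Using all Metropolis–Hastings proposals to estimate mean values. Technical report, NTNU, 2004.

[ZD14] H. Zhu, J. Dick. Discrepancy bounds for deterministic acceptance-rejection samplers. *Electron. J. Stat.* 8, 2014.

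## A A test function for jumps

Following Roth's method (see [BC87]), we bound the error from below by pairing it with a test function. Ours integrates like $1$ on prescribed hyperplanes and like $0$ on solid polytopes. The angular decomposition is of the kind used in [SSS91]. Descending through faces with the divergence theorem is standard for Fourier transforms of polytopes [BCT97].

Integrals over a polytope use Lebesgue measure of its own dimension.

**Lemma A.1.** Fix $k\ge2$, a cube $\Theta\subset\mathbb R^k$ and $\varepsilon\in(0,1)$. The integer $s$ and all implied constants below depend only on these data. Let $0<\rho\le1/10$, $\Lambda\ge\rho^{-\varepsilon}$ and $\mu\ge1$. Let $\mathcal H$ be a finite set of affine hyperplanes, at most $\mu$ of which have a unit normal within $2\rho$ of any given unit vector.

Then there is a smooth real function $\psi$ with
$$
\|\psi\|_2^2+\|\nabla\psi\|_2^2\lesssim|\mathcal H|\,\mu\Lambda^2/\rho\tag{5}
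$$
and the following properties. Let $F\subset\Theta$ be a convex polytope with at most $G$ facets, let $g$ be smooth, and put $\Delta=G^k\|g\|_{C^s(\Theta)}\Lambda^{-1}\log^k(1/\rho)$.

(a) If $\dim F=k$, then $\int_Fg\psi=O(\Delta)$.

(b) If $\dim F=k-1$, then $\int_Fg\psi=\int_Fgu_F+O(\Delta)$ for some $u_F:F\to[0,1]$. If $F$ lies in a member of $\mathcal H$, then $u_F\equiv1$.

*Proof.* **Step 1: construction.** Let $\Phi$ be a smooth radial function with values in $[0,1]$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Take a maximal $\rho$-separated set $\{\omega_\nu\}$ on the unit sphere. Divide each of the functions
$$
\Phi\big((\xi/|\xi|-\omega_\nu)/\rho\big)+\Phi\big((\xi/|\xi|+\omega_\nu)/\rho\big)
$$
by their sum over $\nu$. This gives an even, homogeneous partition of unity $\{\chi_\nu\}$ with bounded overlap.

Put $h=\rho/(\mu\Lambda^2)$ and $R_0=\Lambda/\rho$. Choose $R_1\in[\Lambda/h,2\Lambda/h)$ with $R_1/R_0$ a power of two. Let $X_\nu$ be the union of the sets $H\cap\Theta$ over those $H\in\mathcal H$ whose normal $a$ satisfies $\chi_\nu(a)\ne0$. Writing $T[m]$ for the Fourier multiplier with symbol $m$, define
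$$
u_\nu=\big(1-\operatorname{dist}(\cdot,X_\nu)/h\big)_+,\qquad b_\nu=T\big[\Phi(\cdot/R_1)-\Phi(\cdot/R_0)\big]u_\nu,\qquad\psi=\sum_\nu T[\chi_\nu]b_\nu.
$$

The $u_\nu$ are $1/h$-Lipschitz, and the volumes of their supports sum to $O(|\mathcal H|h)$. Plancherel's theorem and bounded overlap give (5).

The Lipschitz bound also gives $T[\Phi(\cdot/R_1)]u_\nu=u_\nu+O(1/(hR_1))$. Since $u_\nu$ is supported in at most $\mu$ slabs of width $2h$, we have $T[\Phi(\cdot/R_0)]u_\nu=O(\mu hR_0)$. Hence, uniformly,
$$
b_\nu=u_\nu+O(1/\Lambda).\tag{6}
$$

Let $\Phi_1(\xi)=\Phi(\xi)-\Phi(2\xi)$. Then $\psi=\sum_{R,\nu}\psi_{R,\nu}$, where $R$ runs over $2R_0,4R_0,\dots,R_1$ and
$$
\psi_{R,\nu}=T[\chi_\nu\Phi_1(\cdot/R)]u_\nu.
$$
The spectrum of $\psi_{R,\nu}$ lies in
$$
\Gamma=\{\xi:\ R/2\le|\xi|\le2R,\ \operatorname{dist}(\xi/|\xi|,\{\pm\omega_\nu\})\le2\rho\}.
$$
Define $\Gamma^+$ in the same way, with every $2$ replaced by $4$.

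Call a symbol *adapted* if it is supported in $\Gamma^+$ and has uniformly bounded derivatives of each order after rescaling by $R$ along $\omega_\nu$ and by $R\rho$ across it. The convolution kernel $W$ of an adapted symbol satisfies
$$
\int|W(\theta)|(1+R\rho|\theta|)\,d\theta\lesssim1.\tag{7}
$$
The symbol $\chi_\nu\Phi_1(\cdot/R)$ is adapted. Indeed, in coordinates $(\xi_1,\xi')$ along and across $\omega_\nu$, the function $\chi_\nu$ is a uniformly smooth function of $\xi'/(\rho\xi_1)$. In particular, $\|\psi_{R,\nu}\|_\infty\lesssim1$.

**Step 2: directions far from the normals.** For a polytope $F$ of any dimension, let $\delta_F$ be the length of the projection of $\omega_\nu$ onto the linear space parallel to $F$. Call $\nu$ *far* for $F$ if $\delta_F>8\rho$, and *near* otherwise. Every $\nu$ is near for a vertex and far for a solid polytope. We claim that if $\dim F\ge k-1$, then
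$$
\sum_{\nu\text{ far}}\Big|\int_Fg\psi_{R,\nu}\Big|\lesssim\frac{G^k\|g\|_{C^s}\log^k(1/\rho)}{R\rho}.\tag{8}
$$

Suppose that $\nu$ is far for a polytope $F$, and let $t$ be the normalised projection of $\omega_\nu$. On $\Gamma^+$ we have $|t\cdot\xi|\ge R\delta_F/8$. If $m$ is adapted and equals $1$ on $\Gamma$, then $R\delta_Fm(\xi)/(t\cdot\xi)$ is also adapted. By (7), every bounded $\zeta\in L^2$ with spectrum in $\Gamma$ can therefore be written as $\partial_t\zeta'$, where $\zeta'$ has spectrum in $\Gamma$ and
$$
\|\zeta'\|_\infty\lesssim\|\zeta\|_\infty/(R\delta_F).
$$
The divergence theorem gives
$$
\int_Fg\zeta=\sum_{F'}(t\cdot n_{F'})\int_{F'}g\zeta'-\int_F(\partial_tg)\zeta',
$$
where $F'$ runs over the facets of $F$, with outward normals $n_{F'}$.

Repeat this on the last integral, $r=\lceil k/\varepsilon\rceil+1$ times in all. We obtain integrals of the same type over facets, with factors $O(1/(R\delta_F))$, and a remainder with factor $O((R\rho)^{-r})$. Treat each facet in the same way, stopping at faces for which $\nu$ is near. Convex subsets of $\Theta$ have bounded measure in their own dimension. With $s=kr$, it follows that
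$$
\Big|\int_Fg\psi_{R,\nu}\Big|\lesssim\|g\|_{C^s}\Big(\sum_{F=F_i\supset\dots\supset F_j}\ \prod_{l=i}^{j-1}\frac1{R\delta_{F_l}}+G^k(R\rho)^{-r}\Big).\tag{9}
$$
Here $F_l$ is a face of codimension $l$ in $\mathbb R^k$, $i\in\{0,1\}$, and $F_j$ is the first face in the chain for which $\nu$ is near. Thus $j>i$.

There are $O(G^k)$ chains of faces. Fix one, and choose an orthonormal basis $n_1,\dots,n_k$ such that $F_l$ is parallel to the span of $n_{l+1},\dots,n_k$. Put $a_l=\max(|\omega_\nu\cdot n_l|,\rho)\le1$. If the chain occurs in (9), then $\delta_{F_l}\ge a_{l+1}$ for $i\le l<j$, and $a_l\le8\rho$ for $l>j$. Its term is therefore at most
$$
R^{-(j-i)}(8\rho)^{k-j}\prod_{l=1}^ka_l^{-1}.
$$

We also have
$$
\sum_\nu\prod_{l=1}^ka_l^{-1}\lesssim\big(\rho^{-1}\log(1/\rho)\big)^{k-1}.
$$
To see this, group the $\omega_\nu$ by a coordinate of modulus at least $k^{-1/2}$ and by its sign. Within each group, the remaining $k-1$ coordinates form a set separated by a constant multiple of $\rho$, and we can compare with the sum over a grid.

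Summed over $\nu$, the chain thus contributes $O((R\rho)^{-(j-i)}\rho^{1-i}\log^{k-1}(1/\rho))$. The remainders sum to $O(G^k/(R\rho))$, because there are $O(\rho^{1-k})$ indices and $(R\rho)^{r-1}\ge\Lambda^{r-1}\ge\rho^{-k}$. This proves (8). Since $\sum_R1/(R\rho)\le1/\Lambda$, part (a) follows.

**Step 3: directions near the normal.** Let $F$ have dimension $k-1$ and lie in a hyperplane $H$ with unit normal $a$. Only $O(1)$ indices are near, and they include all $\nu$ with $\chi_\nu(a)\neq0$.

For a near index, let $W$ be the kernel of $(\chi_\nu-\chi_\nu(a))\Phi_1(\cdot/R)$. By (7) and scaling, $\int|\theta||W(\theta)|\,d\theta\lesssim1/(R\rho)$. The symbol vanishes on the line $\mathbb Ra$, so $W$ has integral zero over every hyperplane parallel to $H$. With $\tilde g=g1_F$, this gives
$$
\int_Fg\,(W*u_\nu)=\int_{\mathbb R}\int_{a^\perp}W(y+ta)\int_H\big[\tilde g(\theta+y)-\tilde g(\theta)\big]u_\nu(\theta-ta)\,d\theta\,dy\,dt.
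$$
Since $F$ is convex, its perimeter within $H$ is bounded, so the innermost integral is $O(|y|\|g\|_{C^1})$. The whole expression is therefore $O(\|g\|_{C^1}/(R\rho))$.

Sum over $R$ and the near indices, and use (6) and (8). We obtain (b) with $u_F=\sum_\nu\chi_\nu(a)u_\nu$. If $H\in\mathcal H$, then $u_\nu=1$ on $F$ whenever $\chi_\nu(a)\ne0$, so $u_F\equiv1$. ∎

## B Proof of the lower bound, Theorem 3.1

### B.1 Choice of the family

Let $\mathbb E_\theta$ refer to a cloud of $N$ uniform points and one point with law $\pi_\theta$, all independent. For fixed $\theta$ and bounded continuous $g$,
$$
\frac1L\sum_\ell g(c_\ell)\longrightarrow\mathbb E_\theta g.\tag{10}
$$
This is the coupling argument of [CDO11]. Restart the chain from a fixed point $s$ iterations before $\ell$. The resulting value of $g$ is a bounded, almost everywhere continuous function of $s+1$ blocks, so its average converges by the CUD property. The restart matters only if $s$ consecutive blocks avoid $\mathcal C$. This event has limiting frequency $(1-|\mathcal C|)^s$, and the same probability for the stationary chain. Letting $s\to\infty$ proves (10).

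For a polynomial $p$, put $p_\theta=p/(1+\theta)$ and
$$
\kappa(\theta)=\begin{cases}\operatorname{Cov}_{\pi_\theta}(f,p_\theta)&\text{for the unweighted estimator},\\ \operatorname{Cov}_\theta(M_\theta f,M_\theta p_\theta)&\text{for the weighted estimator}.\end{cases}
$$
The function $Mf$ is continuous and equals $f(x)$ at $(x,\dots,x)$. The law of the cloud has full support, so $\operatorname{Var}_0(Mf)>0$. By invariance and Jensen's inequality, $M$ is a contraction from $L^2(\pi)$ to $L^2$ of the cloud.

Choosing $p$ close to $f$ in $L^2(\pi)$ therefore makes $\kappa(0)>0$ in both cases. Take $K=\max(2N+1,\deg p)$. Since $\kappa$ is continuous, we can choose $\Theta$ so small that $\kappa>0$ on it.

Fix a nonzero function $\varphi\in C_c^\infty(B)$ with $\varphi\ge0$, and put $\bar\kappa=\int\varphi\kappa>0$.

### B.2 The total size of the jumps

Let $S(\theta)$ be $L$ times the estimator, and split it as $S=\sum_ES_E$ over excursions. The state entering $E$ does not depend on $\theta$. At an iteration $\ell\in E$, the current state is either this entering state or an earlier proposal in $E$.

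For each resulting cloud $(y_1,\dots,y_{N+1})$ and each $1\le j\le N$, the equation $\gamma_j=v_\ell$ for the weight $w_\theta$ reads $\lambda(1+\theta)=0$, where
$$
\lambda(q)=\sum_{i=1}^{N+1}\big(1_{\{i\le j\}}-v_\ell\big)\,w(y_i)\,q(y_i),\qquad q\in\mathcal P_K.\tag{11}
$$
If $\lambda=0$, the comparison does not depend on $\theta$. Otherwise it defines a hyperplane with normal $\lambda$.

Thus $E$ gives $O(|E|^2)$ hyperplanes, which cut $\Theta$ into convex cells $Q$. Inside each cell the trajectory is constant. Hence $S_E$ agrees there with a smooth function on $\Theta$ whose derivatives of any fixed order are $O(|E|)$. Integrating by parts on each cell gives, for $\phi\in C_c^\infty(B)$,
$$
-\int S\,\partial_p\phi=\sum_Q\int_Qg_Q\phi+\sum_F\int_Fg_F\phi.\tag{12}
$$
The sums run over the cells $Q$ and interior facets $F$ of all excursions. Here $g_Q=\partial_pS_E$, and $g_F$ is the jump of $S_E$ across $F$ times the normal component of $p$.

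An excursion has $|E|^{O(1)}$ such polytopes, each with $O(|E|^2)$ facets. Its functions $g_Q,g_F$ are $O(|E|)$ in each $C^s$ norm, and its facets $F$ have total area $O(|E|^2)$.

For the unweighted estimator, $g_Q=0$. For the weighted one, $\sum_Qg_Q1_Q=\sum_\ell(\partial_pM_\theta f)(c_\ell)$ almost everywhere, and $(\partial_pM_\theta f)(c)$ is the conditional covariance of $f$ and $p_\theta$ given the cloud. Take $\phi=\varphi$ in (12). Using (10), dominated convergence and the identity (4) at $\theta$, we find
$$
\frac1L\sum_F\int_Fg_F\varphi\longrightarrow\bar\kappa.\tag{13}
$$

### B.3 The normals are spread out

Call an excursion *regular* if:

- it is not the first, and none of its blocks is deleted in Definition 2.2;
- its entering state and its proposals lie in $[\delta,1-\delta]^d$ and are pairwise at least $\delta$ apart;
- all its $v_\ell$ lie in $[\delta,1-\delta]$.

At most $L/s$ excursions are longer than $s$. Applying the CUD property to windows of length $s+1$, the number of irregular excursions is at most $(1/s+O_s(\delta)+o(1))L$. By Cauchy–Schwarz and (1) with $r=6$, we can fix $s$ and then $\delta>0$ so that, for large $L$,
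$$
\sum_{F\text{ from irregular }E}\int_F|g_F\varphi|\le C\sum_{E\text{ irregular}}|E|^3\le\frac{\bar\kappa L}2.\tag{14}
$$
Constants may now depend on $\delta$.

Let $\mathcal H$ consist of the hyperplanes of regular excursions. By (1), $|\mathcal H|=O(L)$. Put $\rho=L^{-\beta}/\log L$. We claim that the hypothesis of Lemma A.1 holds with
$$
\mu=L^{1-\beta D+o(1)}.\tag{15}
$$

For a regular excursion, the coefficients in (11) are bounded above and away from zero in modulus. There are also interpolation polynomials $q_i$ of degree at most $N$, with bounded coefficients, such that $q_i(y_{i'})=1_{\{i=i'\}}$. Hence $|\lambda|\asymp1$.

Suppose that two members of $\mathcal H$, with data $(y,v,j)$ and $(y',v',j')$, have unit normals within $4\rho$ of each other. Then $|\lambda-t\lambda'|=O(\rho)$ for some $|t|\asymp1$. We compare their points using annihilating polynomials, as in Prony's method.

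Fix $i$ such that $y_i$ is not an entry of $y'$. For each of the $2N+1$ points $x$ among the $y_{i'}$ with $i'\neq i$ and the entries of $y'$, take the affine function
$$
u\mapsto(u-x)\cdot(y_i-x)/|y_i-x|.
$$
The product $q$ of these functions lies in $\mathcal P_K$, has bounded coefficients and satisfies $\lambda'(q)=0$. At most one entry of $y'$ is closer than $\delta/2$ to $y_i$. Therefore
$$
\min_{i'}|y_i-y'_{i'}|\lesssim|\lambda(q)|\lesssim\rho.
$$
For large $L$, there is consequently a permutation $\sigma$ with $y'_{\sigma(i)}=y_i+O(\rho)$ for all $i$.

Now test $\lambda-t\lambda'$ against $q_i$. Since $w$ is Lipschitz and bounded below on $[\delta,1-\delta]^d$,
$$
1_{\{i\le j\}}-v=t\big(1_{\{\sigma(i)\le j'\}}-v'\big)+O(\rho).
$$
For $i=1$ and $i=N+1$, the left sides are $1-v\ge\delta$ and $-v\le-\delta$. So the two indicators on the right differ, and subtracting gives $t=\pm1+O(\rho)$. It follows that $v'=v+O(\rho)$ or $v'=1-v+O(\rho)$.

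Given the first hyperplane, the block of the second therefore lies in one of $O(1)$ cubes of side $O(\rho)$. These contain at most $L^{1-\beta D+o(1)}$ undeleted blocks. Each block gives $O(\max|E|)$ hyperplanes, and $\max|E|=L^{o(1)}$ by (1). This proves (15).

### B.4 Conclusion

We may assume $\varepsilon<1$. Apply Lemma A.1 with $\Lambda=L^\varepsilon$, and take $\phi=\varphi\psi$ in (12):
$$
-L\int\operatorname{err}_L\,\partial_p(\varphi\psi)=\sum_F\int_Fg_F\varphi\psi+\sum_Q\int_Qg_Q\varphi\psi-L\int_\Theta\partial_p\pi_\theta(f)\,\varphi\psi.
$$
By (1), the error terms from the lemma total
$$
O\Big(L^{-\varepsilon}(\log L)^k\Big[L+\sum_E|E|^{O(1)}\Big]\Big)=o(L).
$$
Part (a) disposes of the last two terms. By part (b), (13) and (14), the first term is at least $(\bar\kappa/2-o(1))L$. Cauchy–Schwarz, (5) and (15) now give
$$
\int_B\operatorname{err}_L^2\gtrsim\|\partial_p(\varphi\psi)\|_2^{-2}\gtrsim\frac{\rho}{L\mu\Lambda^2}=L^{-2+\beta(D-1)-2\varepsilon-o(1)}.
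$$
Since $D-1=Nd$ and $\varepsilon$ is arbitrary, this proves (2).

Each $\operatorname{err}_L$ is continuous outside finitely many hyperplanes. Hence, by (2) with $\varepsilon/2$, the open set
$$
\bigcup_{L\ge L_0}\operatorname{int}\{\theta:\operatorname{err}_L(\theta)^2>L^{-2+\beta Nd-\varepsilon}\}
$$
meets every ball in $\Theta$. Intersecting over $L_0$ and rational $\varepsilon>0$, Baire's theorem gives (3). ∎

## C Proof of the upper bound, Theorem 4.1

We express the error as an inner product of short vectors and thin a large sample by repeated balanced halving. For this strategy in discrepancy theory, see [ABN18, MNT20, BJ25]. We use the following result.

**Theorem C.1 ([BDGL19]).** There is an absolute constant $C$ such that, for any Euclidean vectors $V_1,\dots,V_m$ of norm at most $1$, there are random signs $\epsilon_i$ satisfying
$$
\mathbb E\exp\Big\langle a,\sum_i\epsilon_iV_i\Big\rangle\le\exp(C|a|^2)\quad\text{for all }a.
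$$

Multiplying by one independent fair sign, we may assume that each $\epsilon_i$ is fair.

For each large power $n$ of $4$, we construct a list of length $L\sim n$. Put $\tau=\log n$. We write "polylog" for a quantity bounded by a power of $\tau$ whose exponent depends only on $N$ and $d$.

### C.1 Targets and cubature rules

Let $\mathcal A$ consist of the pairs $(w,f)$ on $[0,1]^d$ such that $1/\tau\le w\le\tau$, $|f|\le\tau$, and, for every $j$, each function is uniformly within $\tau e^{-\sqrt j}$ of a polynomial of degree at most $j$. Analytic functions admit geometrically convergent polynomial approximations. Thus all the pairs $(w_\theta,f)$ in the theorem lie in $\mathcal A$ for large $n$, and it suffices to bound the error uniformly on $\mathcal A$.

For $\eta<1/\tau$, the class $\mathcal A$ contains an $\eta$-net in the supremum norm whose cardinality has logarithm $O(\log^{2d+1}(1/\eta))$. This follows by covering a ball in the polynomials of degree $O(\log^2(1/\eta))$. We use two nets:

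- a *coarse net* at scale $\eta=\exp(-\tau^\sigma)$, where $\sigma=1/(2d+2)$, with $n^{o(1)}$ members;
- a *fine net* at scale $n^{-6}$, with $\exp(\text{polylog})$ members.

Within $\mathcal A$, changing $w$ by at most $t$ changes every threshold $\gamma_j$ by at most $2\tau t$.

Put $\rho=n^{-\beta}$ and $A=\lceil\rho^{-Nd}\rceil$. For each *group* $\alpha=1,\dots,A$, we construct a least-squares cubature rule, as in [MN22]. Let $P(x)$ be the vector of orthonormal Legendre polynomials on the cube of degree at most $\tau^3$, with first entry $1$. Its dimension and $\sup|P|$ are polylog.

Take the node $\xi_1=x_*=(\frac12,\dots,\frac12)$ and independent uniform nodes $\xi_2,\dots,\xi_m$. Set $H=m^{-1}\sum_iP(\xi_i)P(\xi_i)^\top$. For a suitable polylog $m\ge\tau$, Hoeffding's inequality gives $\|H^{-1}-I\|\le1/(2\sup|P|)$ with probability at least $1-n^{-2}$. The masses
$$
q_\alpha(\xi_i)=m^{-1}P(\xi_i)^\top H^{-1}e_1
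$$
then lie in $[1/(2m),3/(2m)]$ and integrate all polynomials of degree at most $\tau^3$ exactly.

Cover $[0,1]^{Nd}$ by a grid of side $\rho$. A given group has an $N$-tuple of distinct random nodes in a given grid cube with probability at most $m^N\rho^{Nd}$. By Chernoff's bound and a union bound, we can fix all $A$ rules so that each grid cube receives such tuples from only polylog many groups.

Let $\pi_\alpha\propto wq_\alpha$. Polynomial approximation of $w$ and $wf$ gives $|\pi_\alpha(f)-\pi(f)|\le n^{-2}$ on $\mathcal A$.

### C.2 Tours

A *tour* of group $\alpha$ is a sequence of independent blocks with law $q_\alpha^{\otimes N}\otimes\mathcal U(0,1)$, ending at the first block with $y_1=x_*$ and $v\le\tau^{-3}$. Its length is geometric, with a polylog mean $\bar\ell_\alpha\ge\tau^3$. Since $\gamma_1\ge\tau^{-2}/(N+1)$ on $\mathcal A$, every tour leaves the chain at $x_*$.

Let $U_{w,f}(T)$ be the sum, along a tour $T$ started at $x_*$, of the estimator's summands, each centred by $\pi(f)$. By invariance and the renewal–reward theorem,
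$$
\mathbb EU_{w,f}=\bar\ell_\alpha(\pi_\alpha(f)-\pi(f))=O(1/n).
$$

Given a weight $w'$ of the coarse net, call a block *critical* if its $v$ is within $3\tau\eta$ of a threshold computed from $w'$ and some cloud of nodes of its group. There are polylog many such thresholds. Call a tour *good* if it has at most $G$ blocks and, for every $w'$, at most $r=\lceil30\tau^{1-\sigma}\rceil$ critical blocks. For a suitable polylog $G$, a tour fails to be good with probability at most
$$
e^{-G/\bar\ell_\alpha}+n^{o(1)}(\text{polylog}\cdot\eta)^r\le n^{-10}.
$$

From now on, tours are conditioned to be good, and $\mathbb E_\alpha$ denotes the resulting expectation. Conditioning at most doubles the mean of a nonnegative function. It changes the mean of a function with polylog $L^2$ norm by $O(n^{-4})$. In particular, $\mathbb E_\alpha U_{w,f}=O(1/n)$.

### C.3 A factorisation

Let $b=\lceil6\log_2n\rceil$. Define $\tilde U_{w,f}$ like $U_{w,f}$, but make the selections with all thresholds rounded down to multiples of $2^{-b}$. We claim that, within each group, there are vectors with
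$$
\tilde U_{w,f}(T)=\langle a(w,f),V(T)\rangle,\qquad|a(w,f)|,\ |V(T)|\le n^{o(1)},\tag{16}
$$
uniformly over $\mathcal A$ and good tours.

A *rule* is a triple $(c,I,j)$, where $c$ is a cloud of nodes, $I\subset(0,1]$ is a dyadic interval of length at least $2^{-b}$, and $j\le N+1$. It prescribes selecting $j$ when the cloud is $c$ and $v\in I$. Each rounded selection interval is a disjoint union of at most $2b$ dyadic intervals. The rounded sampler is therefore described by a set $\mathcal R(w)$ of polylog many rules, exactly one of which applies to each $(c,v)$.

Given $T$ and $w'$, run through the tour from $x_*$. At a non-critical block, make the selection of $w'$. At a critical block, choose any rule that applies to the current cloud and $v$, and follow it. Call the resulting list of rules a *script*. There are at most $((N+1)(b+1))^r$ scripts, and each determines a trajectory.

Index coordinates by quadruples consisting of a coarse weight $w'$, a list of at most $r$ rules, a cloud $c$ and an index $j$.

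- If the list is a script of $(T,w')$, the entry of $V(T)$ counts how often its trajectory selects $j$ from $c$. All other entries are zero.
- Given $(w,f)$, fix one coarse weight within $\eta$ of $w$. If $w'$ is this weight and all listed rules lie in $\mathcal R(w)$, the entry of $a(w,f)$ is the centred summand for $(c,j)$. All other entries are zero.

At non-critical blocks, the rounded sampler for $w$ agrees with its chosen $w'$. Exactly one script consists of rules in $\mathcal R(w)$, and it gives the rounded trajectory. This proves the identity in (16).

Both vectors have polylog entries. The number of nonzero entries is at most $n^{o(1)}(\text{polylog})^r=n^{o(1)}$, because $r\log\tau=o(\tau)$. This proves the norm bounds.

### C.4 Balanced halving

Let $2^J=n$ and $n_\alpha=n/(A\bar\ell_\alpha)$. Since $\beta Nd\le1-1/D$, we have $n_\alpha\ge1$ for large $n$. Independently for each group, draw a collection $\mathcal S_0$ of $\lceil2^Jn_\alpha\rceil$ independent good tours. There are at most $n^2$ of these candidates in all.

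Given $\mathcal S_{i-1}$, apply Theorem C.1 to the vectors
$$
2^{-1/2}\big(V(T)/\sup|V|,\ e_T\big),\qquad T\in\mathcal S_{i-1},
$$
where the $e_T$ are orthonormal. Let $\mathcal S_i$ consist of the tours with sign $+1$. The driver is the concatenation of the tours in $\mathcal S_J$, over all groups.

For any function $g$ on tours,
$$
\sum_{\mathcal S_J}g=2^{-J}\sum_{\mathcal S_0}g+\sum_{i=1}^J2^{-(J-i+1)}\sum_{T\in\mathcal S_{i-1}}\epsilon_T^{(i)}g(T).\tag{17}
$$
The inner sums are martingale differences. Because of the coordinates $e_T$, their conditional variances are $O(\sum_{\mathcal S_{i-1}}g^2)$. Given $\mathcal S_0$, each candidate reaches $\mathcal S_i$ with probability $2^{-i}$. Hence the sum $Z(g)$ of $g$ over all tours of the driver satisfies
$$
\mathbb EZ(g)=\sum_\alpha\big(n_\alpha+O(1/n)\big)\mathbb E_\alpha g,\qquad\operatorname{Var}Z(g)\lesssim\sum_\alpha n_\alpha\mathbb E_\alpha g^2.\tag{18}
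$$

For $g=\tilde U_{w,f}$, (16) makes each inner sum in (17) conditionally subgaussian with variance proxy $n^{o(1)}$. Over all levels and groups, the proxy is $An^{o(1)}$. The first terms in (17), summed over groups, have a polylog proxy by Hoeffding's inequality. Their total mean is $O(1)$, since rounding affects a tour with probability at most $\text{polylog}\cdot n^{-6}$. A union bound over the fine net shows that, with probability tending to one,
$$
|Z(\tilde U_{w^\circ,f^\circ})|\le\sqrt A\,n^{o(1)}\quad\text{for all }(w^\circ,f^\circ)\text{ in the fine net}.\tag{19}
$$

Call a tour *ambiguous* for $w^\circ$ if one of its $v$'s is within $n^{-5}$ of a threshold computed from $w^\circ$ and a cloud of its group. The probability that at least $t$ candidates are ambiguous is at most $(n^2\cdot\text{polylog}\cdot n^{-5})^t\le n^{-t}$. With probability tending to one, every $w^\circ$ therefore has only polylog many ambiguous candidates.

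Let $(w,f)\in\mathcal A$ be within $n^{-6}$ of $(w^\circ,f^\circ)$. On an unambiguous tour, the true trajectory for $w$ equals the rounded trajectory for $w^\circ$, so
$$
|U_{w,f}-\tilde U_{w^\circ,f^\circ}|\le\text{polylog}\cdot n^{-6}.
$$
On any other tour the difference is polylog. The starting point affects only the first tour. By (19), the accumulated error is thus at most
$$
\sqrt A\,n^{o(1)}=n^{\beta Nd/2+o(1)},\tag{20}
$$
uniformly on $\mathcal A$. The vectors $V(T)$ do not depend on the estimator, so this holds for both estimators at once.

### C.5 Regularity of the driver

**Length and CUD.** By (18) and Chebyshev's inequality, $L/n\to1$ and the number of tours is $o(n)$, in probability. Fix a monomial in $s$ consecutive blocks, and let $g(T)$ be its sum over the windows inside $T$. By Wald's identity and the exactness of $q_\alpha$, the mean $\mathbb E_\alpha g$ is $\bar\ell_\alpha$ times the Lebesgue integral of the monomial, plus $O(s)$. Only $o(n)$ windows meet more than one tour. By (18), the empirical mean of the monomial converges in probability to its integral. A diagonal argument lets us impose these countably many requirements together, with probability tending to one.

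**Coupling.** Let $\mathcal C_i=\{v\le2^{-i}\}$. Once $\tau^{-3}\le2^{-i}$, each tour is a union of excursions for $\mathcal C_i$. Wald's identity and (18) give $\mathbb E\sum_E|E|^j\le C_{i,j}n$. By Markov's inequality, with probability at least $1/2$,
$$
\sum_E|E|^j\le2^{i+j+1}C_{i,j}n
$$
for all such $i\ge1$ and all $j\ge1$. For a weight bounded above and below, some $\mathcal C_i$ qualifies in Definition 2.1.

**Resolution.** Delete the blocks that contain $x_*$ or a repeated node. Their expected number is $O(n/m)=o(n)$. For a grid cube $Q$ of side $\rho$ in dimension $D$, let $Z_Q$ count the remaining blocks in $Q$. The choice of nodes and (18) give
$$
\mathbb EZ_Q\le\text{polylog}\cdot\frac nA\rho\le\text{polylog}\cdot n\rho^D,\qquad\operatorname{Var}Z_Q\lesssim G\,\mathbb EZ_Q.
$$
Since $n\rho^D\ge1$, we have $\sum_Q\mathbb EZ_Q^2\le n\mu_0$ for some $\mu_0=\text{polylog}\cdot n\rho^D$. The cubes with $Z_Q>\tau\mu_0$ therefore contain at most $n/\tau$ blocks in expectation. Deleting these blocks as well gives resolution $\beta$, with probability tending to one.

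For every large $n$, some realisation meets all these requirements and (20). Dividing (20) by $L\sim n$ completes the proof. ∎

## D Proof of Lemma 2.3

**Resolution.** All but $O(s)$ windows of $s$ blocks are windows of generator outputs, and each position in the period is used a bounded number of times. If $sDb\le m-o(m)$, a dyadic cube of side $2^{-b}$ in dimension $sD$ therefore contains at most
$$
C_0L2^{-sDb}+O(s)
$$
windows, where $C_0$ does not depend on $s$ or $b$. Taking $s=1$ and $b$ maximal gives resolution $1/D$.

**CUD.** We use the classical averaging argument for non-overlapping blocks. By the bound above, every weak limit of window distributions has density at most $C_0$. Let $g$ be a continuous function on $[0,1]^{sD}$ with integral zero, and let $g_t$ be the average of $t$ successive shifts of $g$ by one block. The empirical means of $g$ and $g_t$ differ by $o(1)$. Thus the empirical mean of $g$ is asymptotically at most $C_0\int|g_t|=O(t^{-1/2})$ in modulus. Now let $t\to\infty$.

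**Coupling.** Take $\mathcal C=\{y_1\in[\frac14,\frac12)^d,\ v<2^{-b}\}$, with $b$ fixed and large enough for Definition 2.1. For a position $i$ in the period, let $T(i)$ be the least $t\ge0$ for which the block starting at $i+tD$ lies in $\mathcal C$. Equidistribution gives
$$
\#\{i:T(i)\ge s\}\le2^m(1-|\mathcal C|)^s\qquad\text{for }s\le m/(2bD).\tag{21}
$$

To exclude longer waits, we use the linear complexity argument of [Key76]. The indicator of $\mathcal C$ is a polynomial of degree at most $bD$ in the state bits. Such polynomial functions form a space of dimension at most $G=(m+1)^{bD}$, which is invariant under the state map. The indicators at positions $i+tD$ therefore satisfy a linear recurrence of order at most $G$.

If $T(i)\ge G$, they all vanish. Then $T=\infty$ at no fewer than $(2^m-1)/D$ positions, contradicting (21) for large $m$. Hence $T<G$ everywhere. Together with (21), this gives $\sum_i(1+T(i))^r=O(2^m)$ for each $r$. The boundedly many excursions that meet a junction between runs have length $O(G)$, so (1) follows.

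**Existence.** For primitive elements $a,\xi\in\mathbb F_{2^m}$, let the $i$th output have the digits $\operatorname{Tr}(a^i\xi^j)$, $0\le j<m$. This generator fails to be $(s,b)$-equidistributed only if $(a,\xi)$ is a zero of a nonzero polynomial over $\mathbb F_2$ with degrees below $s$ and $b$ in its two variables.

For $sb\le m-6\log_2m$, there are at most $m^{-4}2^m$ such polynomials in all. Each has at most $m2^m$ zeros, so at most $m^{-3}4^m$ pairs fail. There are at least $(2^m-1)^2/(m+1)^2$ primitive pairs, which is more for large $m$. ∎
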